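\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}

\title{On the Convergence of Runge--Kutta Controls on Regular Singular Arcs, with Application to Energy-efficient Train Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the standard direct transcription, with an independent control at every Runge--Kutta stage, recovers a singular optimal control. We consider control-affine systems with commuting input fields, methods with positive weights on uniform meshes, and first-order singular arcs on which the strict Legendre--Clebsch condition holds and no constraint is active. We first give necessary and sufficient conditions on the tableau under which convergence of the discrete states and costates forces the controls to converge uniformly inside the arc. This is done for systems with constant input fields and, for methods of order at least two, for arcs on which a coordinate-dependent matrix $\kappa$ has a given definite sign. No method succeeds on all arcs. We then show that the obstacle can be removed from the problem instead of the method. If the input fields are complete, a change of variables makes unmodified Radau collocation with any number $s\ge2$ of stages succeed, and its controls obey the singular feedback law up to $O(h^{s-1})$. Finally, we apply the results to a train that cruises under partial traction below the speed limit, assuming that the discrete states converge. With speed as a state, the usual Radau pseudospectral method oscillates and its flipped version converges. With kinetic energy as a state, both converge, and so does the model of Lu, Feng and Wu.
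\end{abstract}

\section{Introduction}

Energy-efficient train control (EETC) is solved by indirect and by direct methods. Indirect methods use the maximum principle to show that an optimal journey consists of full traction, cruising, coasting and braking \cite{Khm,Alb}. Cruising is a \emph{singular arc}: the Hamiltonian does not depend on the force, and the force is found by differentiating the switching function twice. Direct methods discretize the problem and leave it to a solver to find these phases \cite{Gov,Ye}.

Lu, Feng and Wu \cite{Lu} studied whether a direct model, their Model A, has the same optimum as its convex relaxation. This compares two discrete models. A user also needs to know whether the discrete force approaches the force of the continuous optimum, and this can fail. In the companion paper \cite{Feng}, the convex model cruises smoothly while the Radau pseudospectral method fluctuates. Such fluctuations, often called ringing, are a familiar difficulty of direct collocation on singular arcs \cite{Pager,Ramesh}.

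The convergence theory of Runge--Kutta and Radau transcriptions assumes coercivity in the control \cite{Hager,HagerRadau}, which excludes singular arcs. The closest result for such arcs is due to Felgenhauer \cite{Fel}. She proved first-order $L^1$ convergence for a discretization of the optimality system of semilinear bang--singular--bang problems, under second-order optimality conditions. Euler's method under growth conditions is treated in \cite{Alt}. In practice, ringing is suppressed by detecting the arcs and regularizing them \cite{Pager}, or by replacing collocation with residual minimization \cite{Neu,Ramesh}.

We keep the standard transcription and find the conditions under which it works. The analysis is local and applies to all stationary points. It needs no assumption on the junctions and no global second-order condition. One of our two classes, that of constant input fields, is suggested by the energy balance in \cite{Lu}: traction changes kinetic energy per unit distance at a rate that does not depend on the state. We do not use the exactness theorem of \cite{Lu}.

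Several tools are classical. The matrix $M$ below is the algebraic stability matrix of Burrage and Butcher \cite{BB}. The discrete adjoint system and its bilinear identity are in \cite{Hager,Sanz}. The change of variables is Goh's \cite{Goh}, and our localization argument is a discrete form of the energy method for free boundaries \cite{ADS}.

Section \ref{sec:models} presents the models and the conditions on the method. Section \ref{sec:proof} states and proves the classification. Section \ref{sec:train} treats the train and verifies the results on a level track, and Section \ref{sec:concl} concludes.

\section{The Continuous and the Discrete Model}\label{sec:models}

\subsection{The continuous model}

The system is
\begin{equation}\label{eq:system}
\dot x=f(x)+\sum_{a=1}^m u^ag_a(x),\qquad u^a_-(x)\le u^a\le u^a_+(x).
\end{equation}
All functions are smooth and $u_-^a<u_+^a$. With $[f,g]=g'f-f'g$, we assume $[g_a,g_b]=0$, which is automatic for $m=1$. Running costs and, if needed, the independent variable are included among the states. The objective to be minimized is a function of the end states. Other constraints are allowed if they do not act on the interval under study.

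Let $z=(x,p)$, $H=p\cdot(f+\sum_a u^ag_a)$ and $\zeta(z,u)=(H_p,-H_x)$. Define
\[
\sigma_a=p\cdot g_a,\qquad \rho_a=p\cdot[f,g_a],\qquad
R_{ab}=-p\cdot[g_b,[f,g_a]],\qquad \kappa_{ab}=p\cdot g_a'g_b .
\]
The matrices $R$ and $\kappa$ are symmetric because the input fields commute. Where $R$ is invertible, the \emph{singular feedback law} is $u_s(z)=R^{-1}(p\cdot[f,[f,g_a]])_a$, and
\begin{equation}\label{eq:deriv}
\nabla\sigma\cdot\zeta(z,u)=\rho,\qquad \nabla\rho\cdot\zeta(z,u)=-R\,(u-u_s(z)).
\end{equation}

A \emph{regular singular arc} is a solution of $\dot z^*=\zeta(z^*,u^*)$ on a compact interval $I$ along which $\sigma=0$, $R\succ0$, and $u^*$ is strictly between its bounds. On such an arc $\rho=0$ and $u^*=u_s(z^*)$. The functions $\sigma,\rho,R$ do not depend on the choice of state variables, but $\kappa$ does.

\subsection{The discrete model}

Let $(A,b)$ be an $s$-stage Runge--Kutta method with $b_i>0$ and $\sum b_i=1$. Put $c=A\one$, where $\one=(1,\dots,1)^T$. For stage vectors we write $\bar W=\sum b_iW_i$ and $\langle V,W\rangle=\sum b_iV_i\cdot W_i$. Powers are taken entrywise, and orthogonality refers to $\langle\cdot,\cdot\rangle$. Define
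\[
M_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j,\qquad K_{ij}=M_{ij}/b_i,\qquad \hat A=A-K .
\]
Then $K$ is self-adjoint, its range is $(\ker M)^\perp$, and
\begin{equation}\label{eq:parts}
\langle V,AW\rangle+\langle \hat AV,W\rangle=\bar V\cdot\bar W .
\end{equation}
For arrays $W=(W_i^a)$, the matrices $A,\hat A,K$ act on the stage index $i$, while $R,\kappa$ act on the input index $a$.

On the mesh $t_n=nh$, the transcription has an independent control $U_i=U_{n,i}$ at each stage, and the bounds are imposed at the stages. Its first-order optimality conditions on one interval are as follows \cite{Hager}. With $Z_i=(X_i,P_i)$ and $(F_i,L_i)=\zeta(Z_i,U_i)+(0,\nu_i)$,
\begin{subequations}\label{eq:kkt}
\begin{align}
&X=x_n\one+hAF,\quad x_{n+1}=x_n+h\bar F,\qquad P=p_n\one+h\hat AL,\quad p_{n+1}=p_n+h\bar L,\\
&U_i^a=u_-^a(X_i)\ \text{ if }\sigma_a(Z_i)>0,\qquad U_i^a=u_+^a(X_i)\ \text{ if }\sigma_a(Z_i)<0 .\label{eq:sign}
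\end{align}
\end{subequations}
The term $\nu_i$ is the sum of the gradients of the active bounds times their multipliers, so $|\nu_i|\le C|\sigma(Z_i)|$.

A \emph{discrete extremal} is a solution of \eqref{eq:kkt}, with admissible controls, on all mesh intervals in $I$. A sequence of these with $h\to0$ \emph{converges to the arc} if $z_n-z^*(t_n)$ and $Z_{n,i}-z^*(t_n)$ tend to zero uniformly. The method \emph{reproduces} the arc if, for every such sequence, $U_{n,i}-u^*(t_n)\to0$ uniformly on compact subsets of the interior of $I$.

\subsection{Analysis of the conditions on the method}\label{sec:methods}

For $W\in\mathbb R^s$, define
\[
\cQ(W)=W^TMW=2\langle W,AW\rangle-\bar W^2,\qquad \cC(W)=3\langle W,(AW)^2\rangle-\bar W^3 .
\]
These forms measure the errors in the chain rule for $y^2$ and $y^3$. In particular,
\begin{equation}\label{eq:square}
(y+\bar W)^2-y^2=2\langle W,y\one+AW\rangle-\cQ(W).
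\end{equation}
We use two conditions.
\begin{itemize}
\item[(N)] $\cQ(W)\ne0$ whenever $W\neq0$ and $AW\in\mathbb R\one$.
\item[(S$_k$)] $Ac^{j-1}=\hat Ac^{j-1}=c^j/j$ and $\overline{c^j}=1/(j+1)$ for $1\le j\le k$, and $Ac^k-c^{k+1}/(k+1)\perp\ker M$.
\end{itemize}
For invertible $A$, condition (N) says that the stability function does not have modulus one at infinity. Condition (S$_k$) is needed only for rates.

For a collocation method, write $W_i=w'(c_i)$ with $\deg w\le s$ and $w(0)=0$. Then $(AW)_i=w(c_i)$ and $\bar W=w(1)$. Hence $\cQ$ and $\cC$ are the quadrature errors for $(w^2)'$ and $(w^3)'$.

\emph{Radau methods, $s\ge2$.} The quadrature is exact up to degree $2s-2$. Its error on $t^{2s-1}$ is positive if $c_s=1$ (Radau IIA, or flipped Radau). It is negative if $c_1=0$ (LGR, the usual Radau pseudospectral method \cite{Garg}). Thus $M\succeq0$ for Radau IIA and $M\preceq0$ for LGR. In both cases $\ker M$ corresponds to $\deg w<s$, so $M\one=0$ and (S$_{s-1}$) holds. Condition (N) holds because a nonconstant $w$ with equal values at $s$ nodes has degree $s$. The form $\cC$ vanishes on $\ker M$ if $s=2$. It does not if $s\ge3$, as its polarization at $w=t^{s-1},t^{s-1},t^2$ shows.

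\emph{Other standard methods.} Backward Euler has $M=1$ and satisfies (N). Gauss methods have $M=0$ and violate (N). Lobatto IIIA methods violate (N) as well, since they have a vector $W\ne0$ with $AW=0$ and $\bar W=0$.

\emph{A family $G_k$.} Take the Gauss method $(A_G,b)$ with $2s\ge3k$. Let $\Pi$ be the orthogonal projector onto the complement of $\mathrm{span}(\one,c,\dots,c^{k-1})$, and put $A=A_G+\Pi$. Then $K=2\Pi$, so $M\succeq0$, and $\ker M$ corresponds to $\deg w\le k<s$. On this kernel $A=A_G$, and $(w^3)'$ is integrated exactly. So $\cC=0$ on $\ker M$, and (N) and (S$_k$) hold. The restriction $2s\ge3k$ is the analogue of Orszag's rule against aliasing \cite{Orszag}.

\section{Proof of the Classification}\label{sec:proof}

\begin{theorem}\label{thm:class}
Consider a method as in Section \ref{sec:models} and systems of the form \eqref{eq:system}.
\begin{itemize}
\item[(a)] The method reproduces all regular singular arcs of all systems with constant $g_1,\dots,g_m$ if and only if (N) holds and $M\one\in\mathbb Rb$.
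\item[(b)] A method of order at least two reproduces all regular singular arcs with $\kappa\succ0$ if and only if (N) holds, $M\succeq0$, and $\cC=0$ on $\ker M$. The same holds with $\kappa\prec0$ and $M\preceq0$.
\item[(c)] No method reproduces all regular singular arcs.
\end{itemize}
\end{theorem}

Sufficiency is contained in the next theorem. Call an arc \emph{flat} if the Hessian of $\sigma$ satisfies $\sigma''(z)[\zeta(z,u),\zeta(z,u')]=O(|\rho(z)|)$ near the arc, for bounded $u,u'$.

\begin{theorem}\label{thm:conv}
Let a sequence of discrete extremals converge to a regular singular arc. Assume (N) and one of the following.
\begin{itemize}
\item[(a)] The fields $g_a$ are constant, and $M\one=\theta b$ for some $\theta\in\mathbb R$.
\item[(b)] The method has order at least two, and $\pm M\succeq0$ and $\pm\kappa\succ0$ on the arc with the same sign. Moreover, $\cC=0$ on $\ker M$ or the arc is flat.
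\end{itemize}
Let $k=1$, or let $k\ge2$ be such that (S$_k$) holds. Then on each compact subset of the interior of $I$, for small $h$, no bound is active and
\[
|U_{n,i}-u_s(Z_{n,i})|\le Ch^k .
\]
In particular, the method reproduces the arc.
\end{theorem}

\begin{remark}
Every continuous extremal near the arc satisfies $\frac{d}{dt}(\sigma\cdot R^{-1}\rho)\ge\gamma(|\sigma|+|\rho|^2)$ with $\gamma>0$. The right side dominates $|\sigma\cdot R^{-1}\rho|^{2/3}$. So if this quantity is small at the ends of $I$, it vanishes in the middle. Part 1 below expands one step of the method, and Part 2 derives a discrete form of this inequality. Part 3 proves necessity.
\end{remark}

\subsection{Proof: Part 1}

We work on one interval and write $z=z_n$ and $z_+=z_{n+1}$. Functions without an argument are evaluated at $z$. The constants $C,\gamma>0$ and all $O(\cdot)$ terms are uniform in $n$ and $h$.

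In case (a), put $\beta=-\partial_p\rho\cdot f'^Tp$. In case (b), $M$ is semidefinite and $\one^TM\one=2\bar c-1=0$, so $M\one=0$, and we put $\theta=0$, $\beta=0$. Define
\[
S=\frac{\sigma}{h^2},\qquad S_i=\frac{\sigma(Z_i)}{h^2},\qquad
y=-R^{-1}\Big(\frac\rho h-\theta\beta\Big),\qquad \Sigma=\sum_i|S_i| .
\]
Let $S_\bullet=(S_i)$, and let $S_+,y_+$ be the values of $S,y$ at $z_+$. In case (b), we split an array as $E=E_0+E_1$, where the columns of $E_0$ lie in $\ker M$ and those of $E_1$ are orthogonal to it. In case (a), we put $E_1=0$.

\begin{lemma}\label{lem:step}
There is a reference control $U^0=u_s\one+O(h)$ with the following property. Put
\[
E=U-U^0,\qquad Y=y\one+AE,\qquad \Delta=|y|+|E|,\qquad \varepsilon=h\Delta+h^k .
\]
Then
\begin{equation}\label{eq:step}
S_\bullet=S\one-R\hat AY+r_1,\qquad S_+=S-R\bar Y+r_2,\qquad y_+=y+\bar E+r_3,
\end{equation}
where
\begin{gather*}
\langle r_1,E\rangle\ge\gamma|E_1|^2/h-C|E|(\varepsilon+|E_1|+h\Sigma),\qquad \bar r_1=O(\varepsilon+|E|+h\Sigma),\\
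r_2=O(\varepsilon+|E_1|+h\Sigma),\qquad r_3=O(\varepsilon+h^2\Sigma).
\end{gather*}
\end{lemma}

\begin{proof}
The terms $\nu_i$ move $Z_i$ and $z_+$ by $O(h^3\Sigma)$. This accounts for all terms containing $\Sigma$, so we may assume $\nu=0$. By the implicit function theorem, $Z_i$ and $z_+$ are then smooth functions of $(z,U,h)$ up to $h=0$. Let $\cO(h^j)$ denote $h^j$ times such a function. It changes by $O(h^j|E|)$ when $U$ changes by $E$. Put $W=U-u_s\one$.

\emph{Step 1: expansions.} By \eqref{eq:deriv},
\begin{equation}\label{eq:yplus}
R^{-1}R(z_+)\,y_+=y+\bar W+\cO(h),\qquad R(z_+)=R+O(h).
\end{equation}

In case (a), $\sigma$ is linear in $p$ and $g_a\cdot L_i=\rho_a(Z_i)$. With $\rho_\bullet=(\rho(Z_i))$, this gives the first two relations in
\begin{equation}\label{eq:expa}
S_\bullet=S\one+\hat A\rho_\bullet/h,\qquad S_+=S+\bar\rho_\bullet/h,\qquad
\rho_\bullet/h=-R(y\one+AW)+\cO(h).
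\end{equation}
The third follows from \eqref{eq:deriv}, from $\hat A=A-K$ and $K\one=\theta\one$, and from the fact that $H_x$ does not depend on $u$.

In case (b), the term of order $h$ in $\sigma(Z_i)$ is $c_i\rho+(\kappa KW)_i$. Hence
\begin{equation}\label{eq:expb}
\begin{aligned}
S_\bullet&=S\one-R\hat A(y\one+AW)+h^{-1}\kappa KW+d_1(W)+\cO(h),\\
S_+&=S-R(y+\overline{AW})+d_2(W)+\cO(h),
\end{aligned}
\end{equation}
where $d_1,d_2$ are polynomials in $W$ with coefficients smooth in $z$. We claim that
\begin{equation}\label{eq:claim}
d_2(W)=0,\qquad \langle V,d_1(W)\rangle=O(|\rho||V|)
\end{equation}
whenever the columns of $V$ and $W$ lie in $\ker M$.

To see this, let $\zeta_j=\zeta(z,U_j)$ and $\delta=A\zeta$. Each coordinate of $(\zeta_j)_j$ lies in $\ker M$, because $\one$ does. Therefore
\[
Z_i=z+h\delta_i+h^2\big[(A\chi)_i-(0,(K\chi^p)_i)\big]+O(h^3),\qquad \chi_j=\partial_z\zeta(z,U_j)\,\delta_j,
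\]
where $\chi^p$ is the costate part of $\chi$. Differentiate the first identity of \eqref{eq:deriv} along $\delta_j$ and use the second. This gives $\nabla\sigma\cdot\chi_j=-(RAW)_j-\sigma''[\zeta_j,\delta_j]$. Substituting into the Taylor expansion of $\sigma$, we obtain
\[
d_1\in\tfrac12\sigma''[\delta,\delta]-A\,\sigma''[\zeta,\delta]+\operatorname{range}K,\qquad
d_2=\tfrac12\sigma''[\bar\zeta,\bar\zeta]-\overline{\sigma''[\zeta,\delta]} ,
\]
where $\sigma''$ is applied stage by stage. The second expression equals $-\frac12\sum M_{ij}\sigma''[\zeta_i,\zeta_j]$, which is zero. For $V\in\ker M$ we have $\hat AV=AV$, so \eqref{eq:parts} gives, for each input $a$,
\[
2\langle V,d_1^a\rangle=\langle V,\sigma_a''[A\zeta,A\zeta]\rangle+2\langle AV,\sigma_a''[\zeta,A\zeta]\rangle-\bar V\sigma_a''[\bar\zeta,\bar\zeta].
\]
The right side equals $\sum_{j,l}\partial_j\partial_l\sigma_a\;\cC(V,\zeta^j,\zeta^l)$. Here $\zeta^j\in\ker M$ is the $j$th coordinate of $\zeta$, and $\cC(\cdot,\cdot,\cdot)$ is the symmetric trilinear form of $\cC$. So it vanishes if $\cC=0$ on $\ker M$. It is also a linear combination of the numbers $\sigma_a''[\zeta_i,\zeta_j]$, so it is $O(|\rho||V|)$ on a flat arc. This proves \eqref{eq:claim}. Note that $\rho=O(h|y|)$ in case (b).

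\emph{Step 2: the reference control.} Let \eqref{eq:step} define $r_1,r_2,r_3$. We choose $U^0$ so that at $E=0$ all three are $O(h|y|+h^k)$.

For $k=1$, start from $U^0=u_s\one$. For $k\ge2$, let $\tilde z$ solve $\dot{\tilde z}=\zeta(\tilde z,u_s(\tilde z))$ with $\tilde z(0)=z$, and start from $U_i^0=u_s(\tilde z(c_ih))$. By \eqref{eq:deriv}, $\rho(\tilde z(t))=\rho$ and $\sigma(\tilde z(t))=\sigma+t\rho$. Insert $\tilde z$ into the stage equations and use (S$_k$). At $U=U^0$ this gives
\begin{equation}\label{eq:local}
z_+=\tilde z(h)+O(h^{k+2}),\qquad Z_i=\tilde z(c_ih)+h^{k+1}\ell_i+O(h^{k+2}).
\end{equation}
Each coordinate of $\ell$ is a bounded multiple of $Ac^k-c^{k+1}/(k+1)$, or of the same vector with $\hat A$ in place of $A$. Both vectors are orthogonal to $\ker M$.

For either choice, \eqref{eq:yplus}--\eqref{eq:local} give the required bound at $E=0$, with one exception. In case (b), the component $r_1^\perp$ of $r_1$ orthogonal to $\ker M$ is only $O(h^{k-1})$. In that case we add to $U^0$ the solution $E^0\perp\ker M$ of $h^{-1}\kappa KE^0=-r_1^\perp$. It is $O(h^k)$. By \eqref{eq:expb} it cancels $r_1^\perp$, and its other effects on $r_1,r_2,r_3$ are $O(h^k)$.

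\emph{Step 3: subtraction.} Subtract the expansions at $U^0$ from those at $U$. From \eqref{eq:yplus} we get $r_3=O(\varepsilon)$. In case (a), \eqref{eq:expa} gives $r_1,r_2=O(\varepsilon)$. In case (b), since $U^0=u_s\one+O(h)$,
\[
r_1=h^{-1}\kappa KE+d_1(E)-d_1(0)+O(\varepsilon),\qquad r_2=d_2(E)-d_2(0)+O(\varepsilon).
\]
We have $\overline{KE}=0$ and $\langle\kappa KE,E\rangle\ge\gamma|E_1|^2$. By \eqref{eq:claim}, $d_2(E)-d_2(0)=O(|E_1|)$ and
\[
\langle d_1(E)-d_1(0),E\rangle=\langle d_1(E_0)-d_1(0),E_0\rangle+O(|E||E_1|)=O(h|y||E|+|E||E_1|).
\]
The stated bounds follow.
\end{proof}

\subsection{Proof: Part 2}

The reference control stays a fixed distance from the bounds. Hence \eqref{eq:sign} gives
\begin{equation}\label{eq:bang}
-\langle S_\bullet,E\rangle\ge\gamma\Sigma .
\end{equation}
Averaging the first relation of \eqref{eq:step}, and then using the second, gives
\begin{equation}\label{eq:S}
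|S|+|S_+|\le C(\Sigma+\Delta+h^k).
\end{equation}

Consider the quadratic form $(y+\bar E)^2-y^2$ for one input. On the subspace $y\one+AE=0$ it equals $-\cQ(E)$ by \eqref{eq:square}. By (N) it has no nontrivial zero there, so it is definite there. Consequently, for a small constant $\lambda$ of the appropriate sign,
\begin{equation}\label{eq:finsler}
\langle Y,RY\rangle+\lambda\big(|y+\bar E|^2-|y|^2\big)\ge\gamma\Delta^2 .
\end{equation}

Put $\Gamma=-S\cdot y+\lambda|y|^2$, which depends only on $z$ and $h$. From \eqref{eq:step} and \eqref{eq:parts} we obtain the identity
\begin{align*}
\Gamma_+-\Gamma={}&-\langle S_\bullet,E\rangle+\langle Y,RY\rangle+\lambda\big(|y+\bar E|^2-|y|^2\big)\\
&+\langle r_1,E\rangle-r_2\cdot(y+\bar E)-S_+\cdot r_3+\lambda\, r_3\cdot(2y+2\bar E+r_3).
\end{align*}
We have $C\Delta|E_1|\le\gamma|E_1|^2/h+C'h\Delta^2$. By Lemma \ref{lem:step} and \eqref{eq:S}, the second line is therefore at least
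\[
-C\Delta(\varepsilon+h\Sigma)-C(\varepsilon+h^2\Sigma)(\Sigma+\Delta+h^k).
\]
The extremals converge to the arc, so $h\Delta$, $h^2\Sigma$ and $\varepsilon$ tend to zero uniformly. The last expression is thus at least $-o(1)(\Sigma+\Delta^2)-Ch^k\Delta-Ch^{2k}$. Put $D=\Sigma+\Delta^2$ and restore the index $n$. Then \eqref{eq:bang}--\eqref{eq:finsler} give
\begin{equation}\label{eq:growth}
\Gamma_{n+1}-\Gamma_n\ge\gamma D_n-Ch^{2k},\qquad
|\Gamma_n|\le C\big(D_n+D_n^{3/2}+h^{2k}\big).
\end{equation}
Also $\max_nh^3|\Gamma_n|\to0$, because $\sigma(z_n)$ and $\rho(z_n)$ tend to zero uniformly.

Let $\omega(q)=\min(q,q^{2/3})$. By \eqref{eq:growth}, there are constants $L\ge C$ and $\gamma'>0$ such that, for small $h$,
\begin{equation}\label{eq:escape}
|\Gamma_n|\ge Lh^{2k}\quad\Longrightarrow\quad\Gamma_{n+1}-\Gamma_n\ge\gamma'\omega(|\Gamma_n|).
\end{equation}
Let $t_n$ be at least a fixed distance from the ends of $I$, and suppose $\Gamma_n\ge Lh^{2k}$. Then $\Gamma$ grows geometrically and exceeds $1$ within $O(\log(1/h))$ steps. After that, $\Gamma^{1/3}$ increases by at least $(1+\gamma')^{1/3}-1$ in each step. The number of remaining steps is of order $1/h$. So $h^3\Gamma$ is bounded away from zero at the right end of $I$, a contradiction.

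Suppose instead that $\Gamma_n\le-2Lh^{2k}$. Then \eqref{eq:growth} gives $\Gamma_{n-1}\le-Lh^{2k}$, and \eqref{eq:escape} gives $|\Gamma_{n-1}|\ge|\Gamma_n|+\gamma'\omega(|\Gamma_n|)$. The same argument, run backwards, leads to a contradiction at the left end.

Hence $\Gamma_n=O(h^{2k})$ on compact subsets of the interior of $I$. By \eqref{eq:growth}, $D_n=O(h^{2k})$ there, so $E=O(h^k)$ and no bound is active. Finally, $U_i^0=u_s(Z_i)+O(h^k)$. This is clear for $k=1$ and follows from \eqref{eq:local} for $k\ge2$. Theorem \ref{thm:conv} is proved. \qed

\subsection{Proof: Part 3}

We now prove necessity in Theorem \ref{thm:class}. All counterexamples consist of \emph{global} minimizers of the discrete problem. The theorem therefore remains true if ``reproduces'' is defined with global minimizers only.

Let $\phi(y)=\mu y^2+\tau y^3$. Consider $\dot y=u$, $|u|\le1$, with both ends free, and the objective
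\[
J=\int_0^1\big(y^2+\phi'(y)u\big)\,dt-\phi(y(1))+\phi(y(0)).
\]
For all $\mu$ and $\tau$ this equals $\int y^2dt$. The unique solution $y=u=0$ is a regular singular arc with $R=2$ and $\kappa=2\mu$. For $\mu=\tau=0$ the input field is constant. With $Y_n=y_n\one+hAU_n$, the discrete objective is
\[
J_h=\sum_n\Big[h\langle Y_n,Y_n\rangle+h^2(\mu+3\tau y_n)\cQ(U_n)+\tau h^3\cC(U_n)\Big].
\]
Minimizers exist and have $J_h\le0$. Since $|y_{n+1}-y_n|\le h$, this forces $y_n\to0$ uniformly. The costate of $y$ is $-\phi'(y_n)+o(1)$. So the minimizers converge to the arc. If the method reproduces it, then $\sum_nh|U_n|^2\to0$. Below, each vector $W$ is scaled to be admissible.

\emph{The sign of $M$.} Suppose $\cQ(W)<0$, and take $\mu=1$, $\tau=0$. The choice $y_0=0$, $U_n=(-1)^nW$ gives $J_h=h\cQ(W)+O(h^2)$. But $\sum h|U_n|^2\to0$ would give $\min J_h\ge-o(h)$. So $M\succeq0$ is necessary when $\kappa\succ0$.

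\emph{The cubic form.} Suppose $M\succeq0$ and $\cC(W)\ne0$ for some $W\in\ker M$. Take $\mu=1$ and $y_0=0$, and repeat the pattern $W,-W/2,-W/2$. This gives $J_h\le h^2(C_0+\tau\cC(W)/4+o(1))$, with $C_0$ independent of $\tau$. Fix $\tau$ so that $C_0+\tau\cC(W)/4<0$. Minimizers have $1+3\tau y_n>0$ for small $h$. Hence $\sum h|U_n|^2\to0$ would give $\min J_h\ge-o(h^2)$, a contradiction.

\emph{Condition (N).} Suppose $W\ne0$, $AW=-\alpha\one$ and $\cQ(W)=0$. By \eqref{eq:square}, $\alpha+\bar W=\pm\alpha$. So there are signs $\pi_n$ for which $y_n=\pi_nh\alpha$ and $U_n=\pi_nW$ form a discrete trajectory with $Y_n=0$. For $\tau=0$ it has $J_h=0$. It is a minimizer if $\mu=0$, and also if $\mu=1$ and $M\succeq0$. Its controls do not tend to zero.

Replacing $\mu=1$ by $\mu=-1$ treats $\kappa\prec0$. This proves part (b). A method that reproduces all arcs must have $M\succeq0$ and $M\preceq0$, since the sign argument did not use the order. Then $M=0$, and (N) fails because $AW\in\mathbb R\one$ always has a nonzero solution. This proves part (c).

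\emph{The condition $M\one\in\mathbb Rb$.} Assume (N). Consider $\dot y=u$ and $\dot\xi=y$, with $\xi(0)=0$, the other ends free, and the objective $\int_0^1(y^2/2+\xi)\,dt$. The input field is constant, and the solution $y=t-1$, $u=1$ is a regular singular arc. By \eqref{eq:parts}, the discrete objective is a constant plus
\[
\tfrac12\sum_nh\langle B_n,B_n\rangle,\qquad B_n=Y_n+(1-t_n)\one-h\hat A\one .
\]
The map $(\alpha,W)\mapsto(\alpha\one+AW,\bar W)$ is injective by \eqref{eq:square} and (N), and hence bijective. Choose $(\alpha,W)$ with $\alpha\one+AW=-K\one$ and $\bar W=0$, and take bounds wide enough to contain $\one$ and $\one+W$ strictly. Then $y_n=t_n-1+h\alpha$ and $U_n=\one+W$ give $B_n=0$. These minimizers converge to the arc, with costates $0$ for $y$ and $1-t_n$ for $\xi$. Their controls converge only if $W=0$, which requires $K\one\in\mathbb R\one$, that is, $M\one\in\mathbb Rb$. This completes the proof of Theorem \ref{thm:class}. \qed

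\subsection{Two equivalent formulations}

No method works for every formulation. However, a problem can be moved into the classes of Theorem \ref{thm:class} without knowing where its singular arcs are. Add states $y$ with $\dot y=u$ and $y(0)=0$, and do one of the following.
\begin{enumerate}
\item[(I)] If the fields $g_a$ are complete, let $\Phi_y=\exp(\sum_ay^ag_a)$ be their joint flow. Put $x=\Phi_y(\xi)$, so that $\dot\xi=\Phi_y'(\xi)^{-1}f(\Phi_y(\xi))$. Use Radau IIA or LGR with any $s\ge2$, and put $k=s-1$.
\item[(II)] Add to the objective the term $\mu\big(\int_0^T2y\cdot u\,dt-|y(T)|^2\big)$, which is identically zero. Choose $\mu$ so that $\kappa+2\mu\,\mathrm{Id}\succ0$ along the extremal, whose cost multiplier is assumed to be one. Use two-stage Radau IIA with $k=1$, or any $G_k$.
\end{enumerate}

\begin{corollary}\label{cor:all}
Under (I) or (II), every regular singular arc becomes a regular singular arc with the same control, to which Theorem \ref{thm:conv} applies with the stated $k$.

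Suppose in addition that the bounds are constant, $x(0)$ is given, there are no other constraints, and the admissible trajectories are uniformly bounded. Suppose that the optimal control is unique. Suppose also that near almost every time each input is either singular or has a nonzero switching function, and that the singular inputs form a regular singular arc. Then the stage controls of the discrete global minimizers converge to the optimal control almost everywhere and in $L^1$.
\end{corollary}

\begin{proof}
In (I), the input fields are constant. The map $(\xi,y)\mapsto x$ carries the new vector fields to the old ones, so the pulled-back costate has the same $\sigma,\rho,R$. In (II), the new input fields commute and the costate of $y$ is $-2\mu y$. So $\sigma,\rho,R$ are unchanged, and $\kappa$ becomes $\kappa+2\mu\,\mathrm{Id}$. The methods were checked in Section \ref{sec:methods}.

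For the second claim, we take as usual the solution of the stage equations within $O(h)$ of $x_n$. A step then equals $x_n+h(f+\sum\bar U^ag_a)+O(h^2)$, and $\bar U$ is admissible. So every discrete trajectory is within $O(h)$ of an admissible one. Conversely, the interval averages of the optimal control give a discrete trajectory within $O(h)$ of the optimum. Weak compactness and uniqueness imply that the discrete optimal states converge uniformly and that their averaged controls converge weakly. The costates then converge by backward integration.

By \eqref{eq:sign}, an input with a nonzero switching function is eventually fixed at the correct bound, and it can be absorbed into $f$. Theorem \ref{thm:conv} applies to the remaining inputs. Bounded convergence finishes the proof.
\end{proof}

For two-stage Radau IIA, the only effect of (II) on the nonlinear program is to add $\frac{\mu h^2}{16}\sum_n|U_{n,1}-U_{n,2}|^2$ to the objective.

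\section{Application to EETC and Verification on a Level Track}\label{sec:train}

\subsection{Three formulations of the train model}

Let $d$ be the position and $v$ the speed. Per unit mass, the acceleration is $u-u_b-r(v)-G(d)$. Here $G$ is the gradient force, and $r(v)=r_0+r_1v+r_2v^2$ with $r_1,r_2\ge0$ not both zero. Traction satisfies $0\le u\le u_+(v)=\min(F_{\max},P_{\max}/v)$, and the braking force $u_b$ has bounds of the same form. The energy $e$ to be minimized accrues at the rate $u/\eta_t-\eta_bu_b$ per unit distance, where the efficiencies satisfy $\eta_t\eta_b<1$. We compare three formulations:
\begin{itemize}
\item[(T)] time is the independent variable, and the states are $(d,v,e)$;
\item[(D)] distance is the independent variable, and the states are $(t,v,e)$;
\item[(K)] distance is the independent variable, and the states are $(t,w,e)$ with $w=v^2/2$.
\end{itemize}
On a constant gradient, Model A of \cite{Lu} is backward Euler applied to (K), once its force is split into positive and negative parts.

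A \emph{cruising phase} is a compact interval on which the speed is a constant $V>0$, strictly below the limit and different from $P_{\max}/F_{\max}$. We also require that $G$ be smooth, $u_b=0$ and $0<r(V)+G<u_+(V)$ on it. The rest of the journey is arbitrary.

\begin{theorem}\label{thm:train}
Consider local minimizers of a transcription whose states converge uniformly, as $h\to0$, to those of a cruising phase.
\begin{itemize}
\item[(a)] In (K), if (N) holds and $M\one\in\mathbb Rb$, the traction converges uniformly to $r(V)+G$ on compact subsets of the interior of the phase. This covers both Radau families. For Model A on a constant gradient, the speed on such a subset is exactly constant for small $h$.
\item[(b)] In (T) and (D), the same convergence holds if the method has order at least two, $M\succeq0$ and (N) holds. This covers Radau IIA with any $s\ge2$.
\item[(c)] In (T) and (D), suppose $M\not\succeq0$, as for LGR. Then for small $h$ the phase contains at most three disjoint pairs of adjacent intervals on which all stage tractions are strictly between $0$ and $u_+$. So the traction does not converge to $r(V)+G$ in $L^1$ on any part of the phase.
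\end{itemize}
\end{theorem}

\begin{proof}
\emph{The arc.} Regard traction as the only input. The equations $\sigma=\rho=0$ express the other two costates as multiples of the constant costate $p_e$ of the energy. For $p_e=1$, with $r$ and its derivatives evaluated at $V$, direct calculation gives
\[
\begin{array}{c|cccc}
 &\sigma&\rho=0&R&\kappa\\\hline
\text{(T)}&p_v+v/\eta_t&\eta_tp_d=-(r+G+Vr')&(2r'+Vr'')/\eta_t&1/\eta_t\\
\text{(D)}&p_v/v+1/\eta_t&\eta_tp_t=V^2r'&(2r'+Vr'')/(\eta_tV^3)&1/(\eta_tV^2)\\
\text{(K)}&p_w+1/\eta_t&\eta_tp_t=V^2r'&(2r'+Vr'')/(\eta_tV^3)&0
\end{array}
\]
So the phase is a regular singular arc. In (D) and (K), the position is appended as a state when Theorem \ref{thm:conv} is used. Its costate enters no other equation and is obtained by quadrature.

\emph{The multipliers.} Restrict a local minimizer to the intervals inside the phase. Fix the initial state and the first two final states. We obtain a local minimizer of the final energy. Take any Fritz John multipliers of this restricted problem, scaled so that $\max|p_n|=1$. They have $p_e\ge0$ and are uniformly Lipschitz. So a subsequence converges uniformly to some $p\ne0$.

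The traction and braking fields are linearly independent, so the averaged forces converge weakly to $(r(V)+G,0)$. If the limit had $\sigma\ne0$ somewhere, traction would be at one bound on a whole interval, which is impossible. Likewise, the switching function $\sigma_b$ of braking is nonnegative in the limit. Hence the multipliers of the speed-dependent bounds tend to zero, and $p$ solves the adjoint equation with $\sigma=0$.

It follows that $p_e>0$. After rescaling to $p_e=1$, the whole sequence converges to the costate in the table. Finally, $\sigma+\sigma_b$ is a positive multiple of $1/\eta_t-\eta_b>0$. So there is no braking for small $h$, and we have discrete extremals of the single-input system that converge to the arc.

\emph{Part (a).} The traction field $(0,1,1/\eta_t)$ is constant, so Theorem \ref{thm:conv}(a) applies. For backward Euler, $\hat A=0$. Where no bound is active, we therefore have $\sigma(z_n)=0$, and then $\rho(Z_{n,1})=0$ by \eqref{eq:expa}. This says $v^2r'(v)=\eta_tp_t$. The costate $p_t$ is constant and $v^2r'(v)$ is strictly increasing, so $v$ is constant.

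\emph{Part (b).} The arc is flat. Indeed, let $\zeta,\zeta'$ be two values of $\zeta(z,\cdot)$, with speed components $\zeta_v,\zeta_v'$. Their $p_e$-components vanish. In (T) this gives $\sigma''[\zeta,\zeta']=0$, and in (D) it gives $\sigma''[\zeta,\zeta']=-(\zeta_v+\zeta_v')\rho/v$. Since $\kappa>0$, Theorem \ref{thm:conv}(b) applies.

\emph{Part (c).} Keep $u_b=0$, and substitute $u=u_+(v)\vartheta$ with $0\le\vartheta\le1$ at each stage. This leaves the discrete problem unchanged and replaces $g$ by $\tilde g=u_+g$. On the arc, $p\cdot\tilde g'\tilde g=u_+^2\kappa>0$, because $\sigma=0$. Eliminate the states, so that the final state $x_{\rm end}\in\mathbb R^3$ is a function of $\vartheta$.

Choose $W$ with $\cQ(W)<0$, and suppose that four disjoint pairs of adjacent intervals contain no active bound. On the $j$th pair, add $\epsilon_jW$ to $\vartheta$ in the first interval and $-\epsilon_jW$ in the second. Let $\Theta(x,\epsilon_j)$ be the state map across this pair. Its term of order $h$ does not depend on $\epsilon_j$. In its term of order $h^2$, the coefficient of $\epsilon_j^2$ is $(2\langle W,AW\rangle-\bar W^2)\tilde g'\tilde g$. Thus
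\[
\partial_\epsilon\Theta=O(h^2),\qquad \partial_x\partial_\epsilon\Theta=O(h^2),\qquad
\partial_\epsilon^2\Theta=2h^2\cQ(W)\tilde g'\tilde g+O(h^3).
\]
There is a unit vector $\epsilon\in\mathbb R^4$ along which the first derivative of $x_{\rm end}$ vanishes. This is a critical direction, and it moves the states by $O(h^2)$. The other steps have second derivatives $O(h)$ in $x$. The argument on multipliers above also applies with braking removed. So for every Fritz John multiplier, scaled to $p_e=1$, the second derivative of the Lagrangian along $\epsilon$ is
\[
2h^2\cQ(W)\,u_+(V)^2\kappa+o(h^2)<0 .
\]
At a local minimizer of a smooth nonlinear program, however, each critical direction has a nonzero Fritz John multiplier for which this derivative is nonnegative \cite[Section 5.2]{BS}. This is a contradiction.
\end{proof}

\subsection{Verification on a level track}

The mechanism can be checked by hand. On a level track, let the train cover the distance $VT$ in time $T$, starting and ending at speed $V$. Put $\varphi(v)=vr(v)$, which is convex. By Jensen's inequality, cruising is optimal and $\eta_te=T\varphi(V)$.

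In (T), let $v_\bullet$ and $a_\bullet$ be the stage speeds and accelerations on an interval. Summing \eqref{eq:square} over the intervals gives
\[
\eta_te\ \ge\ \sum_n\Big[h\,\overline{\varphi(v_\bullet)}+\tfrac12h^2\cQ(a_\bullet)\Big],
\]
with equality if there is no braking. For Radau IIA we have $\cQ\ge0$, so no discrete journey beats cruising.

Two-stage LGR has $b=(1/4,3/4)$ and $\cQ(W)=-(W_1-W_2)^2/16$. Take an even number of intervals, and alternate the stage accelerations $(3a,-a)$ and $(-3a,a)$, where $a=r(V)/3$. All mesh speeds equal $V$, and the distance is correct. The forces are admissible for small $h$ if $2r(V)<u_+(V)$. The energy is given by
\[
\eta_te=T\Big[\varphi(V)-\frac{ha^2}{2}\Big(1-\frac h3\varphi''(V)\Big)\Big].
\]
For the rolling stock of \cite{Lu} at $V=72$ km/h, the true cruising force is $8.07$ kN. The first stage force above alternates between $16.1$ kN and zero. This oscillation is cheaper than the true optimum for every step $h<3/\varphi''(V)\approx351$ s. The saving is kinetic energy created by the quadrature rule, and a solver that minimizes energy exploits it.

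\section{Conclusions}\label{sec:concl}

We have classified the Runge--Kutta transcriptions with positive weights that recover the control on regular singular arcs. The classification covers constant input fields and, for methods of order at least two, arcs on which $\kappa$ is definite. No method covers all arcs, but two equivalent formulations bring a problem into these classes under the conditions of Corollary \ref{cor:all}. For trains, the fluctuation of LGR during cruising is removed by flipping the Radau points, or by using kinetic energy as the state as in \cite{Lu}.

The results concern exact stationary points, a fixed number of stages and uniform mesh refinement. They agree with the observations in \cite{Feng}, but they do not cover the refinement of the polynomial degree on a fixed mesh. The behaviour at junctions, arcs on a speed limit, singular arcs of higher order and noncommuting singular inputs are not treated here.

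\end{document}
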